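# A Replication Threshold for Supremum Consistency of Bayesian Legendre Polynomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider normal regression with known variance and $n$ observations shared equally among $N$ equally spaced sites. The mean function has $N$ independent normal coefficients with standard deviations $j^{-s}$, $s>1$. Xiang and Walker (2013) recommend a piecewise constant mean with about $\sqrt n$ pieces and set aside polynomials of order $N$. For $N\asymp n^\gamma$ we show that the piecewise constant model is consistent in the supremum Hellinger distance at every Lipschitz mean if and only if $\gamma<1/(2s+1)$. The Legendre polynomial model has this property when $\gamma>1/(2s+1)$, and lacks it when $\gamma<1/(2s+1)$. For Hölder smoothness $\alpha\ge1$, and $n$ at most a power of $N$, the polynomial threshold is $n=N^{2s+2\alpha-1}$ up to logarithmic factors. Beyond it there is a true mean, zero on $[0,1/4]$, for which the posterior of the value at $0$ escapes to infinity along a subsequence.

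*Keywords:* Posterior consistency, Supremum distance, Replicated design, Legendre polynomial, Runge phenomenon

## 1. Introduction

This paper asks how many distinct covariate values a Bayesian regression needs, or can tolerate, if it is to be consistent at all covariate values at once. The data are
$$y_{li}=\theta_0(z_l)+e_{li},\qquad z_l=\frac{l-1/2}{N},\qquad l=1,\dots,N,\quad i=1,\dots,r,$$
with independent standard normal errors, $n=Nr$ and $N\to\infty$. Let $H_x(\theta,\theta_0)$ be the Hellinger distance between the conditional densities at $x\in[0,1]$, and put
$$A_\epsilon=\{\theta:\sup_xH_x(\theta,\theta_0)<\epsilon\}.$$
The posterior $\Pi^n$ is *consistent* at $\theta_0$ if $\Pi^n(A_\epsilon^c)\to0$ in probability for every $\epsilon>0$. Since $H_x^2=2-2\exp\{-(\theta(x)-\theta_0(x))^2/8\}$, this is consistency in the uniform norm.

This is the setting of the example in Xiang and Walker (2013), except that the variance is known and the sites are the midpoints of the $N$ cells instead of their right ends. Those authors use a step function with independent $\mathrm N(0,t_j^2)$ heights and take $N$ slightly below $\sqrt n$. Their bound for the posterior denominator treats the $t_j$ as constants, while their bound for the numerator uses $t_j=j^{-s}$ with $s>1$. They also remark that a polynomial of order $N$ yields no consistency result, because its values at the sites control its other values too weakly.

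We take independent $\beta_j\sim\mathrm N(0,j^{-2s})$ and compare the models
$$\text{(S)}\quad\theta=\beta_j\text{ on the $j$th cell},\qquad\qquad\text{(P)}\quad\theta=\sum_{j=1}^N\beta_j\varphi_{j-1}.$$
Here $\varphi_k(x)=\sqrt{2k+1}\,P_k(1-2x)$ are the orthonormal Legendre polynomials on $[0,1]$. Xiang and Walker do not name a basis. For this one, $s>1$ is exactly the condition that keeps the prior variance of $\theta(x)$ uniformly bounded. For $s>1$ and $N\asymp n^\gamma$, $0<\gamma\le1$, we prove the following.

| | $\gamma<1/(2s+1)$ | $\gamma>1/(2s+1)$ |
|---|---|---|
| (S) | consistent at every Lipschitz $\theta_0$ | inconsistent at $\theta_0\equiv1$ |
| (P) | inconsistent at some Lipschitz $\theta_0$ | consistent at every Lipschitz $\theta_0$ |

As $1/(2s+1)<1/3$, with these variances and $N$ near $\sqrt n$ it is the polynomial that succeeds and the step function that fails. With constant variances, (S) is consistent exactly when $N\log N=o(n)$.

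The statements about (S) are elementary, and the substance of the paper is the second row. For $\alpha\ge1$ and $n$ at most a power of $N$, we show that the worst uniform bias of (P) over a Hölder ball of order $\alpha$ is
$$\Gamma_n=\sqrt n\,N^{1/2-s-\alpha}$$
up to logarithmic factors, once this quantity exceeds a power of $\log N$. The bias tends to zero when $\Gamma_n$ is below a negative power of $\log N$. Thus adding replicates at the same sites can destroy consistency. The damage is not local: it appears at $x=0$ and is caused by the behaviour of $\theta_0$ in the middle of the interval.

Supremum consistency was obtained for monotone regression by Shively et al. (2009) and for partition models by De Blasi and Walker (2016). Posterior rates in the uniform norm are given by Giné and Nickl (2011), Castillo (2014) and Yoo and Ghosal (2016), chiefly for wavelet, histogram and spline priors. For polynomial series estimators, Belloni et al. (2015) work with well-conditioned Gram matrices, and the preprint arXiv:2612.09358 obtains minimax uniform rates with a suitably chosen Sobolev penalty. In (P) the dimension equals the number of sites, and the Gram matrix is exponentially ill-conditioned; see Coppersmith and Rivlin (1992) and Platte et al. (2011).

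The closest work is therefore in numerical analysis. The posterior mean of (P) is a Tikhonov-regularized polynomial fit, of the kind that Boyd (1992) proposed as a cure for the Runge phenomenon; see also Boyd and Ong (2009). There are convergence theorems for Gauss nodes (An and Wu, 2021), for minimum Sobolev norm interpolants of sufficiently high degree (Chandrasekaran et al., 2013), and for oversampled polynomial frames (Adcock and Shadrin, 2023). Wein and Wojtowytsch (2026) study overparametrized interpolation. We know of no earlier result that locates the smallest safe penalty for the full-degree fit at equally spaced sites, or that gives a lower bound of the above kind.

Section 2 sets up the posterior and three tools. Section 3 gives the consistency results, and Section 4 constructs the example which shows that the result for (P) is sharp. Section 5 is a short discussion. The lemmas are proved in the Appendix.

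## 2. Preliminaries

For model (P) we assume throughout that $s>1$, that $n\le N^b$ for a fixed $b$, and that $N$ is large. We write $u\lesssim v$ for $u\le Cv$, and $u\preceq v$ for $u\le C(\log N)^Cv$. A quantity is *negligible* if it is $O(N^{-B})$ for every $B$, uniformly in the points involved, and $\approx$ means equality up to a negligible term. The space $\mathcal C^\alpha$, $\alpha\ge1$, consists of the functions whose derivative of order $m=\lceil\alpha\rceil-1$ is Hölder with exponent $\alpha-m$. In particular $\mathcal C^1$ is the Lipschitz class.

For $f=\sum_k\hat f_k\varphi_k$ we call $k$ the *frequency*, and put
$$\|f\|_t^2=\sum_k(k+1)^{2t}\hat f_k^2,\qquad\|f\|_Z^2=\frac1N\sum_lf(z_l)^2,\qquad\|f\|_*^2=\|f\|_s^2+n\|f\|_Z^2,$$
with the corresponding inner products. Let $\mathcal S=\{f:\|f\|_s<\infty\}\subset C[0,1]$, and let $V$ be the polynomials of degree less than $N$. Define $\Lambda\varphi_k=(k+1)^s\varphi_k$ and $X(x)=x$.

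For $x\in[0,1]$, let $c=c_x\in V$ and $g=g_x\in\mathcal S$ represent evaluation at $x$:
$$\langle c,p\rangle_*=p(x)\quad(p\in V),\qquad\langle g,f\rangle_*=f(x)\quad(f\in\mathcal S).\tag{1}$$
Thus $c$ is the $*$-orthogonal projection of $g$ on $V$. Put $w_l=rc(z_l)$ and $u_l=rg(z_l)$. By normal conjugacy, the posterior of $\theta(x)$ has mean $\sum_lw_l\bar y_l$ and variance $\|c\|_*^2$, where $\bar y_l$ is the average at site $l$. The bias is
$$B_{\theta_0}(x)=\sum_lw_l\theta_0(z_l)-\theta_0(x).$$

Distances are measured by $\rho(x,y)=|\vartheta(x)-\vartheta(y)|$, where $\vartheta(x)=\arccos(1-2x)$, and $\mathcal B(x,\ell)$ is the closed ball of radius $\ell$. Let $\omega(x)=\sqrt{x(1-x)}=1/\vartheta'(x)$ and $\omega_l=\omega(z_l)$. Then
$$|\omega(x)-\omega(y)|\le\tfrac12\rho(x,y),\qquad\omega_l\ge\tfrac12N^{-1/2},\qquad\sum_l\omega_l^{-1}\lesssim N.$$
We use the classical bounds (Szegő, 1975, Theorems 7.32.1 and 7.32.2)
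$$|\varphi_k|\le\varphi_k(0)=\sqrt{2k+1},\qquad|\varphi_k^{(m)}(x)|\le C_m(k+1)^m\omega(x)^{-m-1/2}\quad(m\ge0).\tag{2}$$

Multiplication by a polynomial of degree $D$ shifts frequencies by at most $D$. Hence multiplication by a negligible polynomial, of degree at most a power of $N$, has negligible operator norm on $\mathcal S$. We say that $\chi f$ *lives on* a set if $f\in\mathcal S$, the polynomial $\chi$ is negligible off that set, and $\deg\chi$, $\|\chi\|_\infty$ and $\|f\|_s$ are at most a power of $N$.

**Lemma 1.** *(a) For $F\subset[0,1]$ and $N^{-2}\le\ell\le\pi$ there is a polynomial $0\le\chi\le1$, of degree $\lesssim\ell^{-1}\log^2N$, with $\chi\approx1$ on $F$ and $\chi\approx0$ at distance at least $\ell$ from $F$. We call it a cutoff of $F$ of width $\ell$.*

*(b) Let $A$ be a set of sites and $\sum_{l\in A}b_l^2=1$. There is a polynomial $Q$, of degree $\lesssim N\log^2N\max_A\omega_l$, with $Q(z_l)\approx b_l$ on $A$. It is negligible at the other sites and at distance at least $N^{-1/2}$ from $A$, and*
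$$\|Q\|_\infty\lesssim1,\qquad\|Q\|_0\lesssim N^{-1/2},\qquad\|Q\|_s^2\preceq N^{-1}\sum_{l\in A}(N\omega_l)^{2s}b_l^2.$$

**Lemma 2.** *(a) If $\chi$ is a polynomial of degree at most $D$, where $D\ge1$, and $|\chi|\le1$, then*
$$\|\Lambda(\chi f)-\chi\Lambda f\|_0\lesssim D\|f\|_{s-1}+D^s\|f\|_0.$$

*(b) If $f_1$ and $f_2$ live on sets at distance at least $\ell\ge N^{-2}$, then, up to a negligible term,*
$$|\langle f_1,f_2\rangle_s|\preceq\ell^{-2s}\|f_1\|_0\|f_2\|_0.$$

If one of $f_1,f_2$ has no frequency below $N/2$, the frequencies of the other below $N/2-1$ play no part in the next expression. So (a) gives
$$|\langle Xf_1,f_2\rangle_s-\langle f_1,Xf_2\rangle_s|\lesssim N^{-1}\|f_1\|_s\|f_2\|_s.\tag{3}$$

The global and local resolutions of the experiment are
$$h=\max\{N^{-1/2},n^{-1/(2s)}\},\qquad h_x=\max\{(N\bar\omega)^{-1},n^{-1/(2s)}\},\quad\text{where }\bar\omega=\omega(x)+h.$$
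They satisfy $h^2/\bar\omega\le h_x\le h\le N^{-1/(2s)}$.

**Lemma 3.** *For $f\in\mathcal S$ we have $\|f\|_0\lesssim h^s\|f\|_*$ and $\|f\|_{s-1}\lesssim h\|f\|_*$. Moreover,*
$$\|c_x\|_*\le\|g_x\|_*\lesssim h_x^{s-1/2}\bar\omega^{-1/2}\le h^{s-1}.$$

*Proofs.* See Appendix.

Draw the data from $\theta_0$ and then $\theta$ from the posterior. The polynomial $\xi=\theta-\theta_0-B_{\theta_0}$ is centred Gaussian, with variance $\|c_x\|_*^2+n\|c_x\|_Z^2\lesssim h^{2s-2}$ at $x$. By Markov's inequality for polynomials, $\|\xi\|_\infty$ is at most twice the maximum of $|\xi|$ on a grid of $O(N^2)$ points. Therefore
$$\mathrm E\|\xi\|_\infty\lesssim h^{s-1}\sqrt{\log N}\to0.\tag{4}$$
The posterior of (P) always concentrates, and the bias alone decides whether it does so in the right place.

## 3. Consistency results

We begin with the step function.

**Theorem 1.** *Let $N\to\infty$. For $s>0$, model (S) is consistent at every Lipschitz $\theta_0$ if and only if $N^{2s+1}/n\to0$. For $s=0$ the condition is $N\log N/n\to0$.*

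*Proof.* Put $\lambda_j=j^{2s}/(r+j^{2s})$. Under the joint law of the data and a posterior draw, the variables $\beta_j-\theta_0(z_j)$ are independent normals. Their means are $-\lambda_j\theta_0(z_j)$, and their variances lie between $1/(r+j^{2s})$ and $2/r$. The stated conditions give $\lambda_N\to0$ and $r/\log N\to\infty$, which imply consistency.

If $s>0$ and the condition fails, then $\lambda_N\ge\lambda>0$ along a subsequence. For $\theta_0\equiv1$ we then have $|\beta_N-1|\ge\lambda$ with probability at least $1/2$. If $s=0$ and $r\le C\log N$ along a subsequence, the probability that all $N$ errors are below $\epsilon$ is at most $\{1-2\Phi(-\epsilon\sqrt{r+1})\}^N$. This tends to zero for small $\epsilon$. ∎

For (P), we first study the weights $u_l$ of the untruncated series, and then the cost of truncating at order $N$. Put
$$\kappa=\min\{1/2,s-1\},\qquad\eta=N^{1/2-s}.$$

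**Lemma 4.** *Uniformly in $x$, the following hold.*

*(a) If $h\le\ell\le\pi$ and $\chi$ is a cutoff of $\mathcal B(x,\ell)$ of width $\ell$, then $\|(1-\chi)g\|_*\preceq(h/\ell)^{2s}\|g\|_*$.*

*(b) $\sum_lu_l^2\preceq1$.*

*(c) $|\sum_lu_l\theta_0(z_l)-\theta_0(x)|\preceq h^\kappa$ for $\theta_0$ in the unit ball of $\mathcal C^1$.*

**Lemma 5.** *Fix $a\ge3$, and put $\delta=(\log N)^{-a}$ and $\tau=(h/\delta)^{2s}h^{s-1}$. Suppose $\omega(x)\le\delta$. There is a polynomial $\tilde c$ of degree less than $N-1/\delta$, living on $\mathcal B(x,3\delta)$, such that the following hold with $d=c-\tilde c$.*

*(a) $\|d\|_*\preceq\delta^{-1/2}\eta+\tau$.*

*(b) The same bound holds for $\sqrt n\|c-g\|_Z$, and for $|\langle c-g,p\rangle_s|$ when $p\in V$ and $\|p\|_s\le1$.*

*(c) If $x=0$ and $\deg p\le N-2$, then $|\langle d,Xp\rangle_*|\preceq\delta^\kappa\eta\|p\|_s+\tau\|p\|_*$.*

*The powers of $\log N$ implied by $\preceq$ do not depend on $a$.*

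*Proofs.* See Appendix.

**Theorem 2.** *Let $s>1$, $\alpha\ge1$ and $n\le N^b$. There is $C$ such that, for large $N$ and all $\theta_0$ in the unit ball of $\mathcal C^\alpha$, model (P) satisfies*
$$\|B_{\theta_0}\|_\infty\le(\log N)^C(\Gamma_n+h^\kappa).$$
*In particular, if $\Gamma_n(\log N)^C\to0$, then (P) is consistent at every $\theta_0\in\mathcal C^\alpha$.*

*Proof.* Let $M=\lfloor\min\{N-1,n^{1/(2s)}\}\rfloor$. For every $x$,
$$\sqrt n\|c-g\|_Z+\sup_{p\in V,\ \|p\|_s\le1}|\langle c-g,p\rangle_s|\preceq M^{1/2-s}.\tag{5}$$
If $\omega(x)\le(\log N)^{-3}$, this is Lemma 5(b), since $h^{2s}\le M^{-s}$. Otherwise $h_x\preceq1/M$, and (5) follows from $\|c-g\|_*\le\|g\|_*$ and Lemma 3.

Let $q$ be the best uniform approximation to $\theta_0$ of degree $M$. Jackson's theorem gives $\|\theta_0-q\|_\infty\lesssim M^{-\alpha}$. Telescoping over dyadic degrees gives $\|q\|_s\lesssim M^{s-1}$. Since $\langle q,c-g\rangle_*=0$,
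$$\sum_l(w_l-u_l)\theta_0(z_l)=n\langle\theta_0-q,c-g\rangle_Z-\langle q,c-g\rangle_s.$$
By (5), the modulus of this is
$$\preceq(\sqrt nM^{-\alpha}+M^{s-1})M^{1/2-s}\lesssim\Gamma_n+M^{-1/2}\lesssim\Gamma_n+h^{1/2}.$$
Lemma 4(c) completes the bound on the bias, and (4) gives consistency. ∎

## 4. Example

We now construct a true mean which shows that the power of $N$ in Theorem 2 cannot be improved.

**Theorem 3.** *Let $s>1$, $\alpha\ge1$ and $n\le N^b$, and consider model (P). There is $C$ such that, for all large $N$, some $\theta$ in the unit ball of $\mathcal C^\alpha$, vanishing off $[1/4,3/4]$, has*
$$B_\theta(0)\ge\Gamma_n(\log N)^{-C}-1.$$
*If $\Gamma_n(\log N)^{-C}\to\infty$, there are a fixed $\theta_0\in\mathcal C^\alpha$, vanishing off $[1/4,3/4]$, and a subsequence along which*
$$\Pi^n(|\theta(0)|\le K)\to0\quad\text{in probability, for every }K.$$
*Along this subsequence $\Pi^n(A_\epsilon)\to0$ in probability for every $\epsilon<\sqrt2$.*

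If $n<N^{2s+1}$, then $\Gamma_n<1$ and $\theta=0$ gives the inequality. So assume $n\ge N^{2s+1}$, and take $x=0$. Then $h=N^{-1/2}$ and $\tau=\delta^{-2s}N^{-s/2}\eta$. Lemma 5 gives $\|d\|_*\preceq\delta^{-1/2}\eta$.

We show in turn that $c$ is not confined to the endpoint, that it reaches the middle of the interval, and that it gives large weights there. The exponent $a$ of Lemma 5 is chosen at the end of Section 4.2. Until then, the logarithmic powers in $\preceq$ do not depend on it.

### 4.1. Leaving the endpoint

Let $A$ be the sites in $\mathcal B(0,(\log N)^{-3})$. Apply Lemma 1(b) to the normalized vector $(w_l-u_l)_{l\in A}$. The resulting $Q$ lies in $V$, so Lemma 5(b) with $a=3$ gives
$$\Big\{\sum_A(w_l-u_l)^2\Big\}^{1/2}\approx n\langle c-g,Q\rangle_Z=-\langle c-g,Q\rangle_s\preceq\eta N^{s-1/2}=1.$$
With Lemma 4(b), this yields $\sum_Aw_l^2\preceq1$.

Let $\chi$ be a cutoff of $\{0\}$ of width $\delta_1=(\log N)^{-a_1}$, $a_1\ge3$, and let $L$ be its degree. Put $p=\chi\varphi_{N-1-L}$. Its frequencies lie in $[N-1-2L,N-1]$, and $\|p\|_0\le1$. Also $p(0)\approx\sqrt{2N-2L-1}$. By (2) and the Cauchy–Schwarz inequality,
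$$\Big|\sum_lw_lp(z_l)\Big|\preceq\Big(\sum_{\rho(0,z_l)\le\delta_1}\omega_l^{-1}\Big)^{1/2}\lesssim(N\delta_1)^{1/2}.$$
Fix $a_1$ so large that the left side is $o(\sqrt N)$. Then $L\preceq1$, and (1) gives $\langle c,p\rangle_s\ge\sqrt N$.

We next divide $p$ by $X$, modulo frequencies $\ge N$. For $\tilde p=\sum_k\sqrt{2k+1}\,v_k\varphi_k$, the three-term recurrence reads
$$2\sqrt{2k+1}\,\langle X\tilde p,\varphi_k\rangle_0=k(v_k-v_{k-1})-(k+1)(v_{k+1}-v_k).$$
Set $v_k=0$ for $k\le N-1-2L$ and for $k>N$. Solve forwards for the other $v_k$ so that $\langle X\tilde p,\varphi_k\rangle_0=\hat p_k$ for all $k<N$. Two summations give $|v_k|\lesssim N^{-1/2}L^{3/2}$, so $\|\tilde p\|_s\lesssim N^sL^2$.

Take $a$ so large that $1/\delta\ge3L$. Then $\tilde c$ and $p$ share no frequency, and (3) gives
$$\sqrt N\le\langle d,p\rangle_s=\langle d,X\tilde p\rangle_s\lesssim N^sL^2\big(\|Xd\|_s+N^{-1}\|d\|_s\big).$$
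The last term contributes $o(\sqrt N)$. Hence
$$\eta\preceq\|Xd\|_s.\tag{6}$$

### 4.2. Reaching the middle

Let $I_j=\{x:|x-1/2|\le j/20\}$, so that $I_5=[1/4,3/4]$. Let $\chi_j$ be a cutoff of $I_j$, of degree $\preceq1$, living on $I_{j+1}$. Put
$$S=\sup_{I_3}|d|,\qquad T=\sqrt n\,S.$$
We claim that
$$\eta\preceq T.\tag{7}$$
We may assume $T\le\eta$. Then $\Delta=\|d\|_*+T\preceq\delta^{-1/2}\eta$.

The argument adapts the classical proof that the zeros of an orthogonal polynomial are separated by mass of the measure. Let $y_1=0.48$, $y_2=0.52$ and $\Omega=(X-y_1)(X-y_2)$. Write
$$d=d_0+\Omega q,$$
where $d_0$ is the linear interpolant at $y_1,y_2$, so that $|d_0|\lesssim S$. We shall test $d$ against $X^2q$.

*Bounds on $q$.* Bernstein's inequality on $I_3$ gives $|d'|\lesssim NS$ on $I_2$. As $q$ is a second divided difference of $d$,
$$|q(x)|\lesssim S\sum_{i=1}^2\min\{N,|x-y_i|^{-1}\}\ \text{ on }I_2,\qquad|q|\lesssim|d|+S\ \text{ off }I_1.\tag{8}$$
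Since $n\ge N^{2s+1}$, it follows from (8) and Lemma 3 that, up to negligible terms,
$$\|q\|_0\lesssim h^s\Delta,\qquad\sqrt n\|q\|_Z\lesssim\sqrt N\Delta,\qquad\|\chi_1q\|_s\lesssim N^{s+1/2}S\le T.\tag{9}$$

Put $F=\Lambda q$. For $\psi\in\{\Omega,X\Omega,X,X^2,\chi_1\}$, Lemma 2(a) gives
$$\|\Lambda(\psi q)-\psi F\|_0\preceq\|q\|_{s-1}\le h\|q\|_s+h^{1-s}\|q\|_0\lesssim h(\|q\|_s+\Delta).\tag{10}$$
Because $\Omega^2+\chi_1^2\gtrsim1$, we obtain
$$\|q\|_s\lesssim\|\Omega q\|_s+\|\chi_1q\|_s+o(\|q\|_s+\Delta),$$
and so $\|q\|_s\lesssim\Delta$. Now $h$ is a negative power of $N$, while $\delta$ is a negative power of $\log N$. The errors in (10) are therefore $O(\delta\eta)$, and their products with $\Delta$ are $O(\delta\eta^2)$. With $Y=\|X\Omega F\|_0$ we conclude that
$$\|Xd\|_s\lesssim Y+\delta\eta,\qquad\|Xq\|_s\lesssim Y+T+\delta\eta.\tag{11}$$

*The test.* We have $|\Omega|\le1$, and $\Omega>0$ off $I_1$. Thus $X^2\Omega\ge X^2\Omega^2-C\chi_1^2$, and
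$$\langle d,X^2q\rangle_s=\int_0^1X^2\Omega F^2+O(\delta\eta^2)\ge Y^2-CT^2-C\delta\eta^2.$$
Off $I_1$ we have $dq=d(d-d_0)/\Omega\ge-d_0^2/(4\Omega)\ge-CS^2$. Using (8) at the sites in $I_1$, we get
$$n\langle d,X^2q\rangle_Z\ge-CT^2\log N.$$
In the other direction, (9) gives $\tau\|Xq\|_*\lesssim\tau\sqrt N\Delta\lesssim\delta\eta^2$, because $s>1$. Lemma 5(c) with $p=Xq$, together with (11), yields
$$|\langle d,X^2q\rangle_*|\preceq\delta^\kappa\eta(Y+T)+\delta\eta^2.$$

The last three displays imply $Y\preceq T+\delta^\kappa\eta$. By (6) and (11),
$$\eta\preceq T+\delta^\kappa\eta.$$
The logarithmic power here does not depend on $a$. We fix $a$ so large that the last term is absorbed on the left. This proves (7).

### 4.3. The weights in the middle

Put $W=\sum_{z_l\in I_4}|w_l|$. We show that
$$nS\preceq W+N.\tag{12}$$

We need a quadrature fact. If $R$ is a polynomial of degree at most $2.1N$ that lives on $I_4$, then
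$$N^{-1}\sum_lR(z_l)\approx\int_0^1R.\tag{13}$$
To see this, multiply $R$ by a fixed smooth $\zeta$ that equals $1$ on $I_4$ and is supported in $I_5$. Expand $R$ in the functions $\cos j\vartheta$, $j\le2.1N$; the coefficients are at most $2\|R\|_\infty$. Poisson summation expresses the error through the integrals
$$\int\zeta(x)\exp\{\pm ij\vartheta(x)-2\pi imNx\}\,dx,\qquad m\ne0.$$
On $I_5$ we have $j\vartheta'\le2.1N\cdot4/\sqrt3<5N$. So the phase has derivative at least $|m|N$ in modulus, and its higher derivatives are $O(N)$. Repeated integration by parts bounds each integral by $C_B(|m|N)^{-B}$, which proves (13).

Let $D_0\preceq1$ be the degree of $\chi_3$, and let $y\in I_3$. Since $\tilde c\approx0$ on $I_4$, (13) gives
$$d(y)\approx(\chi_3d)(y)=\sum_{k<N+D_0}\langle d,\chi_3\varphi_k\rangle_0\,\varphi_k(y)\approx\sum_{k<N+D_0}\langle c,\chi_3\varphi_k\rangle_Z\,\varphi_k(y).$$
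By (2), the terms with $k\ge N-D_0$ contribute $\preceq W/n$, up to a negligible term. The others sum to $\langle c,P\rangle_Z$, where
$$P=\chi_3\sum_{k<N-D_0}\varphi_k(y)\varphi_k\in V,\qquad\|P\|_0\lesssim\sqrt N,\qquad P(0)\approx0.$$
By (1), $n\langle c,P\rangle_Z\approx-\langle d,P\rangle_s-\langle\tilde c,P\rangle_s$. The first term has modulus $\preceq\eta N^{s+1/2}=N$. By Lemma 2(b), the second has modulus $\preceq\sqrt N$, since $\|\tilde c\|_0\le\|c\|_*+\|d\|_*\lesssim1$. This proves (12).

### 4.4. The true mean

*Proof of Theorem 3.* By (7) and (12), $\sqrt n\,\eta\preceq W+N$. Let $\zeta$ be a fixed smooth function supported in $(-1/2,1/2)$ with $\zeta(0)=1$, and put
$$\theta(x)=c_\alpha N^{-\alpha}\sum_{z_l\in I_4}\operatorname{sign}(w_l)\,\zeta\big(N(x-z_l)\big).$$
For a small constant $c_\alpha>0$, this lies in the unit ball of $\mathcal C^\alpha$. It vanishes off $[1/4,3/4]$, and $B_\theta(0)=c_\alpha N^{-\alpha}W$. Hence
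$$\Gamma_n=\sqrt n\,\eta N^{-\alpha}\preceq B_\theta(0)+1,$$
which is the first assertion.

Suppose now that $\Gamma_n(\log N)^{-C}\to\infty$. The members of $\mathcal C^\alpha$ that vanish off $[1/4,3/4]$ form a Banach space, on which the linear functionals $\theta\mapsto B_\theta(0)$ have unbounded norms. By the Banach–Steinhaus theorem, $\limsup|B_{\theta_0}(0)|=\infty$ for a residual set of $\theta_0$ in that space. The remaining assertions follow from (4). ∎

Theorem 1, and Theorems 2 and 3 with $\alpha=1$, give the table in the Introduction.

## 5. Discussion

Neither model has a barrier at $\sqrt n$ for the variances used by Xiang and Walker. With constant variances the step function is consistent for all $N=o(n/\log n)$. With $t_j=j^{-s}$, $s>1$, both models change behaviour at the exponent $1/(2s+1)$, in opposite directions. The step function needs enough replicates to overcome the prior on its last coefficient. The polynomial needs few enough for the prior to keep suppressing the Runge phenomenon.

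The results also have a deterministic reading. The posterior mean minimizes $\|\bar y-\theta\|_Z^2+\lambda\|\theta\|_s^2$ over $V$, with $\lambda=1/n$. Among penalties of polynomial size, the smallest that gives uniform convergence on all of $\mathcal C^\alpha$ is $\lambda=N^{-(2s+2\alpha-1)}$, up to logarithmic factors.

We have not decided what happens to (P) inside the logarithmic window around the threshold. Nor have we treated an unknown error variance, or replication that grows faster than every power of $N$. The proofs use $\varphi_k(0)\asymp\sqrt k$, so other polynomial bases may have other exponents.

## 6. Appendix

**Proof of Lemma 1.** (a) Regard the indicator of the $\ell/2$-neighbourhood of $F$ as an even periodic function of $\vartheta$. Convolve it with the probability density proportional to
$$\left\{\frac{\sin(M\vartheta/2)}{M\sin(\vartheta/2)}\right\}^{2m},\qquad M=\lceil2\pi e/\ell\rceil,\quad m=\lceil\log^2N\rceil.$$
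The displayed function has integral $\gtrsim1/(Mm)$, and it is at most $e^{-2m}$ for $\ell/2\le|\vartheta|\le\pi$. The convolution is an even trigonometric polynomial of degree at most $mM$, hence a polynomial in $x$, and it has the stated properties.

(b) Between $z_l$ and a neighbouring site we have $\omega^2\le\omega_l^2+1/N\le5\omega_l^2$. So every other site is at distance at least $1/(3N\omega_l)$ from $z_l$. The balls $\mathcal B(z_l,1/(10N\omega_l))$ are therefore disjoint. They have radius at most $N^{-1/2}$ and Lebesgue measure $\lesssim1/N$.

Let $q_l$ be a cutoff of $\{z_l\}$ of width $1/(10N\omega_l)$, and put $Q=\sum_Ab_lq_l$. Only the bound on $\|Q\|_s$ is not immediate. For it, divide $A$ into $O(\log N)$ classes on which $\omega_l$ is constant within a factor of two, and use $\|p\|_s\le(1+\deg p)^s\|p\|_0$ on each class. ∎

**Proof of Lemma 2.** Divide the frequencies into blocks $[jD,(j+1)D)$, $j\ge0$, with $D$ an integer. The operators below shift frequencies by $O(D)$, so it suffices to bound them on each block.

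(a) On block $j$, subtract the constant $(jD+1)^s$ from $\Lambda$. This does not change the commutator. On the frequencies involved, what remains is $O(D\{(j+1)D\}^{s-1})$. The blocks $j\ge1$ give the first term of the bound, and $j=0$ gives the second.

(b) Let $\zeta$ be a cutoff, of width $\ell$ and degree at most $D\preceq1/\ell$, of the set on which $f_2$ lives. Put $m=\lceil2s\rceil$, and let $\mathcal K$ be the $2m$-fold commutator of $\Lambda^2$ with multiplication by $\zeta$. As $\|\zeta f_1\|_s$ and $\|(1-\zeta)f_2\|_s$ are negligible,
$$\langle f_1,\mathcal Kf_2\rangle_0=\sum_i(-1)^i\binom{2m}{i}\langle\zeta^if_1,\zeta^{2m-i}f_2\rangle_s\approx\langle f_1,f_2\rangle_s.$$
It remains to show that $\mathcal K$ has norm $O(D^{2s})$ on $L^2$. This is clear on the blocks $j\le4m+2$.

For larger $j$, regard $(k+1)^{2s}$ as a function of $(k+1/2)^2$. The latter is the eigenvalue on $\varphi_k$ of the operator $\mathcal Lf=-(\omega^2f')'+f/4$. Expand this function to degree $m-1$ about $(jD)^2$. The Taylor polynomial in $\mathcal L$ is a differential operator of order less than $2m$, so its $2m$-fold commutator with $\zeta$ vanishes. On the frequencies involved, the remainder is $O\{(jD)^{2s-2m}(jD^2)^m\}=O(D^{2s})$. ∎

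**Proof of Lemma 3.** For $p$ of degree $M$, the $L^2$ Markov inequality $\|p'\|_0\lesssim M^2\|p\|_0$ gives
$$\big|\|p\|_Z^2-\|p\|_0^2\big|\le N^{-1}\int|(p^2)'|\lesssim(M^2/N)\|p\|_0^2.$$
Thus $\|p\|_0\le2\|p\|_Z$ below degree $c_0\sqrt N$, for a small constant $c_0$. A dyadic block of $f$ at frequency $M\ge c_0\sqrt N$ has $Z$-norm $\lesssim N^{-1/2}M^{1-s}\|f\|_s$. Summing over the blocks,
$$\|f\|_0\lesssim\|f\|_Z+N^{-s/2}\|f\|_s\lesssim h^s\|f\|_*.$$
Hölder's inequality gives the bound on $\|f\|_{s-1}$.

The norm $\|g_x\|_*$ is the norm of evaluation at $x$. Splitting at frequency $1/h$ and using (2),
$$\|f\|_\infty\lesssim h^{-1}\|f\|_0+h^{s-1}\|f\|_s\lesssim h^{s-1}\|f\|_*.$$
This is the claim when $\omega(x)\le C_0h$, for any fixed $C_0$.

Otherwise put $m=\lceil s\rceil$ and $J=\lceil N\bar\omega h_x\rceil\asymp N\bar\omega h_x$. If $C_0$ is large, the $mJ$ sites nearest to $x$ in the ordinary distance satisfy $|z_l-x|\le mJ/N\le\omega(x)^2/2$. On that interval $\omega\asymp\bar\omega$. Divide these sites into $J$ progressions of $m$ points with step $J/N$, and average the $J$ Lagrange formulas for the value at $x$. This gives weights $|\nu_l|\lesssim1/J$ that are exact below degree $m$. By Taylor's theorem and (2),
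$$\Big|\varphi_k(x)-\sum_l\nu_l\varphi_k(z_l)\Big|\lesssim\bar\omega^{-1/2}\min\{1,((k+1)h_x)^m\}.$$
By the Cauchy–Schwarz inequality, $|f(x)-\sum_l\nu_lf(z_l)|\lesssim\bar\omega^{-1/2}h_x^{s-1/2}\|f\|_s$. Finally, since $n^{-1/2}\le h_x^s$,
$$\Big|\sum_l\nu_lf(z_l)\Big|\lesssim(N/J)^{1/2}\|f\|_Z\lesssim(\bar\omega h_x)^{-1/2}h_x^s\|f\|_*.\qquad∎$$

**Proof of Lemma 4.** (a) We use nested cutoffs, in the manner of the local energy estimates of Nitsche and Schatz (1974). For $0\le j\le m=\lceil2s\rceil$, let $1-\psi_j$ be a cutoff of $\mathcal B(x,4^{-j}\ell)$ of width $4^{-j}\ell$, with $\psi_0=1-\chi$. Let $D\asymp\ell^{-1}\log^2N$ bound their degrees, and put $\lambda=Dh$. Lemmas 2(a) and 3 give
$$\|\Lambda(\psi_jf)-\psi_j\Lambda f\|_0\lesssim(\lambda+\lambda^s)\|f\|_*.$$
If $\lambda\ge1$, this gives $\|\psi_0g\|_*\lesssim\lambda^s\|g\|_*$, which proves (a). If $\lambda<1$, multiplication by $\psi_j$ is bounded in $\|\cdot\|_*$, and
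$$|\langle\psi_jf_1,f_2\rangle_*-\langle f_1,\psi_jf_2\rangle_*|\lesssim\lambda\|f_1\|_*\|f_2\|_*.$$
Since $\psi_j\psi_{j+1}\approx\psi_j$,
$$\|\psi_jg\|_*^2\approx\langle g,\psi_j^2g\rangle_*-\langle(1-\psi_{j+1})g,\psi_j^2g\rangle_*+O(\lambda\|\psi_{j+1}g\|_*\|\psi_jg\|_*).$$
The first term equals $\psi_j(x)^2g(x)\approx0$. The two functions in the second live on sets at distance $\gtrsim\ell$. By Lemmas 2(b) and 3, its modulus is $\preceq(h/\ell)^{2s}\|g\|_*\|\psi_jg\|_*$. Hence
$$\|\psi_jg\|_*\preceq(h/\ell)\|\psi_{j+1}g\|_*+(h/\ell)^{2s}\|g\|_*.$$
Negligible terms are absorbed because $\|g\|_*\ge1/\|1\|_*=(1+n)^{-1/2}$. Iterating $m$ times proves (a).

(b) Let $E_h$ be the sites within distance $8h$ of $x$. For $\ell=2h,4h,\ldots$ up to $\pi$, let $E_\ell$ be the sites at distance in $(4\ell,8\ell]$. Put $U_\ell^2=\sum_{E_\ell}u_l^2$, and let $Q$ be given by Lemma 1(b) for $(u_l/U_\ell)_{l\in E_\ell}$. By (1),
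$$U_\ell\approx Q(x)-\langle g,Q\rangle_s,\qquad\|Q\|_s\preceq N^{-1/2}\{N(\bar\omega+\ell)\}^s.\tag{14}$$

Let $\ell>h$, and take $\chi$ as in (a). Then $Q(x)\approx0$, and $\chi g$ and $Q$ live on sets at distance at least $\ell$. Lemmas 2(b) and 3 give
$$|\langle\chi g,Q\rangle_s|\preceq\ell^{-2s}h^s\|g\|_*N^{-1/2}.$$
Part (a) bounds $\langle(1-\chi)g,Q\rangle_s$. We also have directly $U_\ell\le\sqrt r\,\|(1-\chi)g\|_*$, up to a negligible term. As $N(\bar\omega+\ell)\ge1/h$, these bounds combine to give
$$U_\ell\preceq(h/\ell)^{2s}\|g\|_*N^{-1/2}\min\big[\sqrt n,\{N(\bar\omega+\ell)\}^s\big].$$
The minimum is at most $h_x^{-s}(1+\ell/\bar\omega)^s\lesssim h_x^{-s}(\ell/h)^s$. By Lemma 3,
$$U_\ell\preceq(N\bar\omega h_x)^{-1/2}(h/\ell)^s.\tag{15}$$

This also holds for $\ell=h$. If $h_x=n^{-1/(2s)}$, use $U_h\le\sqrt r\|g\|_*$. Otherwise $N\bar\omega h_x=1$, and we use (14) with $|Q(x)|\lesssim1$. Since $N\bar\omega h_x\ge1$ always, (b) follows.

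(c) The set $E_\ell$ has $\lesssim N\ell$ sites, each with $|z_l-x|\lesssim\ell$. By (15) and $\bar\omega h_x\ge h^2$,
$$\sum_{E_\ell}|u_l||z_l-x|\preceq\ell^{3/2}h^{-1}(h/\ell)^s=\ell^{1/2}(h/\ell)^{s-1}\lesssim h^\kappa.$$
There are $O(\log N)$ values of $\ell$. Also $|\sum_lu_l-1|=|\langle g,1\rangle_s|\le\|g\|_*\lesssim h^{s-1}$. This proves (c). ∎

**Proof of Lemma 5.** Let $\chi$ be a cutoff of $\mathcal B(x,\delta)$ of width $\delta$. Let the integer $D$ bound its degree, with $1/\delta\le D\preceq1/\delta$. Put $K=N-2D$ and write $g=g^-+g^+$, where $g^+$ contains the frequencies $k\ge K$.

By Lemma 1(b) and scaling, let $Q$ interpolate $\chi g^+$ at the sites in $\mathcal B(x,2\delta)$. These sites have $\omega_l\le2\delta$, so $\deg Q\le N/2$. Define
$$\tilde c=\chi g^-+Q.$$
It has the stated degree and lives on $\mathcal B(x,3\delta)$. Moreover
$$g-\tilde c=(1-\chi)g+(\chi g^+-Q).\tag{16}$$
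The first term has $*$-norm $\preceq\tau$, by Lemmas 3 and 4(a). The second is negligible at every site. We bound the action of its two parts on $V$.

*The term $\chi g^+$.* By (1),
$$(k+1)^{2s}\hat g_k=\varphi_k(x)-\sum_lu_l\varphi_k(z_l).\tag{17}$$
Lemma 4(b) gives $\sum_l|u_l|\omega_l^{-1/2}\preceq\sqrt N$. Thus $|\hat g_k|\preceq N^{1/2-2s}$ for $k\asymp N$. Let $G$ be the part of $g$ with frequencies in $[K,N+D)$. Then $N^s\|G\|_0\preceq\delta^{-1/2}\eta$, and for $p\in V$,
$$|\langle\chi g^+,p\rangle_s|=|\langle\chi G,p\rangle_s|\preceq\delta^{-1/2}\eta\|p\|_s.\tag{18}$$
If $x=0$, then $\|X\chi\|_\infty\lesssim\delta^2$. For $\deg p\le N-2$, (3) then gives
$$|\langle\chi g^+,Xp\rangle_s|\lesssim(\delta^2+N^{-1})N^s\|G\|_0\|p\|_s\preceq\delta^{3/2}\eta\|p\|_s.\tag{19}$$

*The term $Q$.* Let $z$ be a site and $y\in[0,1]$. Put $\tilde\omega=\omega(y)+1/N$ and $\mu(z,y)=\min\{N,1/\rho(z,y)\}$. By (2), $|\varphi_k(y)|\lesssim(k/N)^{1/2}\tilde\omega^{-1/2}$ for $k\ge N/2$. The Christoffel–Darboux formula and the identity $(1-t^2)P_M'=(M+1)(tP_M-P_{M+1})$ give
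$$\sum_{k\le M}\varphi_k(z)\varphi_k(y)=\frac{M+1}{2M+1}\varphi_M(z)\varphi_M(y)+\frac{\varphi_M(z)\omega(y)^2\varphi_M'(y)-\omega(z)^2\varphi_M'(z)\varphi_M(y)}{(2M+1)(z-y)}.$$
We have $|z-y|\ge\rho(z,y)\{\omega(z)+\omega(y)\}/\pi$ and $\omega(z)\ge1/N$. So for $M\ge N/2$, (2) bounds the modulus of this sum by a constant times $(M/N)^{1/2}(\omega(z)\tilde\omega)^{-1/2}/\rho(z,y)$.

Let $R(z,y)=\sum_{k\ge K}(k+1)^{-2s}\varphi_k(z)\varphi_k(y)$. Summing by parts when $\rho\ge1/N$, and directly otherwise,
$$|R(z,y)|\lesssim N^{-2s}(\omega(z)\tilde\omega)^{-1/2}\mu(z,y).$$
Since $\omega(z)\le\tilde\omega+\rho(z,y)$,
$$\omega(z)|R(z,y)|\lesssim N^{-2s}\big\{\mu(z,y)+\tilde\omega^{-1/2}\mu(z,y)^{1/2}\big\}.\tag{20}$$

The sites are $2/N$-separated in $\rho$. Hence $\sum_j\mu(z_j,y)\lesssim N\log N$ and $\sum_j\mu(z_j,y)^2\lesssim N^2$. By Schur's test, the matrix $\mu(z_j,z_l)$ has norm $\lesssim N\log N$. By (17), $g^+(z)=R(z,x)-\sum_lu_lR(z,z_l)$. Now (20) gives
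$$\Big\{\sum_j\omega_j^2g^+(z_j)^2\Big\}^{1/2}\preceq N^{-2s}\Big\{N+N\Big(\sum_lu_l^2\Big)^{1/2}+\sqrt N\sum_l|u_l|\omega_l^{-1/2}\Big\}\preceq N^{1-2s}.$$
By Lemma 1(b),
$$\|Q\|_s^2\preceq N^{2s-1}\delta^{2s-2}\sum_j\omega_j^2g^+(z_j)^2\preceq\delta^{2s-2}\eta^2.\tag{21}$$

*Conclusion.* For $p\in V$ we have $\langle d,p\rangle_*=\langle g-\tilde c,p\rangle_*$. Taking $p=d$ and using (16), (18) and (21) proves (a). The same bounds, with $c-g=d-(g-\tilde c)$, prove (b). Using (19) in place of (18) proves (c). Every dependence on $\delta$ has been displayed, so the logarithmic powers do not depend on $a$. ∎
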